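\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title[Discrete rebalancing under monotone preferences]{Discrete Rebalancing Under Monotone Mean-Variance Preferences{\textemdash}Sharp Rates in Stochastic Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91G10; 60F10; 93E20}
\keywords{monotone mean-variance preferences; discrete rebalancing; stochastic factor model; Heston model; large deviations}

\begin{abstract}
With continuous prices and continuous trading, the mean-variance criterion and its monotone modification have the same optimal value. We determine how fast the gap $\Gamma$ between the two values closes when the portfolio is rebalanced at intervals of length $h\to0$. In uniformly elliptic factor models with bounded smooth coefficients, and with any number of assets and factors, $h\log\Gamma\to-I$, where $I\in(0,+\infty]$ is the value of a deterministic control problem. In the Heston model the scale is different: $\sqrt h\log\Gamma\to-J$ with an explicit $J\in(0,+\infty)$. Here we assume the Feller condition, a positive risk premium, imperfect correlation and non-explosion of the Riccati equation. Examples show that in other continuous markets the gap may decay at best polynomially, arbitrarily slowly along a subsequence, or not at all.
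\end{abstract}

\maketitle

\section{Introduction.}

The functional of Markowitz \cite{Markowitz},
\[
U_\theta(X)=\E[X]-\frac\theta2\operatorname{Var}[X],\qquad\theta>0,
\]
sometimes prefers a smaller payoff to a larger one. Maccheroni et al.\ \cite{MMRT} removed this defect by passing to the least monotone functional above it,
\[
V_\theta(X)=\sup_{X'\le X}U_\theta(X').
\]
In one period the two functionals generally select different portfolios. With several periods, the Markowitz investor may be able to give money away without worsening the mean or the variance (Cui et al.\ \cite{Cui}).

Trybu{\l}a and Zawisza \cite{TZ} discovered that the difference disappears in a continuous-time stochastic factor model, including the Heston model. They suggested that the reason is the speed at which the investor can react. Their result was extended to general continuous prices by Strub and Li \cite{SL} and \v{C}ern\'y \cite{Cerny}, and to trading constraints by Du and Strub \cite{DuS} and Hu et al.\ \cite{HSX}. In a semimartingale market the two values agree exactly when the variance-optimal martingale measure is nonnegative \cite{Cerny,LLP}. For continuous prices this holds by a theorem of Delbaen and Schachermayer \cite{DS}. Models with independent returns, with or without jumps, were solved by \v{C}ern\'y et al.\ \cite{CRS}.

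These results do not say how fast the investor has to react. An investor who trades at finitely many dates faces jumps even when prices are continuous. We therefore allow trading at $n$ equally spaced dates in $[0,T)$, put $h=T/n$, and study the gap
\begin{equation}\label{gap}
\Gamma_n:=\sup_\pi V_\theta(X^\pi)-\sup_\pi U_\theta(X^\pi)\ge0 .
\end{equation}
The number $2\theta\Gamma_n$ is the increase in the maximal squared Sharpe ratio which can be obtained by giving money away \cite{Cerny}. For independent returns it can be computed from one-period problems \cite{CRS}. As far as we know, its decay has not been determined in any model with a stochastic factor.

Our two main results give the exact logarithmic asymptotics.
\begin{itemize}
\item In uniformly elliptic factor models with bounded smooth coefficients (Theorem \ref{thm:general}),
\[
h\log\Gamma_n\longrightarrow-I .
\]
Here $I\in(0,+\infty]$ is the least energy of a move of prices and factors which carries the continuous-time Markowitz position past its target wealth.
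\item In the Heston model, under the parameter conditions of Assumption \ref{ass:heston} (Theorem \ref{thm:heston}),
\[
\sqrt h\,\log\Gamma_n\longrightarrow-J,
\]
where $J\in(0,+\infty)$ is explicit in terms of the Riccati equation of the continuous-time problem.
\end{itemize}
So in both settings the two optimal values agree to every order in $h$. The number of trades needed to bring the gap below $\varepsilon$ is $O(\log(1/\varepsilon))$ in the first setting, and it is asymptotic to $TJ^{-2}\log^2(1/\varepsilon)$ in the second.

Continuity of prices alone gives no such conclusion (Theorem \ref{thm:examples}). In a $3/2$ model the gap is bounded below by a power of $h$. With a bounded path-dependent drift it can decay arbitrarily slowly along a subsequence. With lognormal volatility it need not tend to zero, although the two values are equal in continuous time.

The main difficulty is that neither discrete problem has a closed-form solution, and that their difference is far smaller than the error of any approximation by powers of $h$. We bound the gap on both sides by the contribution of a single period in which wealth overshoots its target. To evaluate this contribution we need pointwise estimates of the two discrete optimal positions. In the Heston model they are needed at variance levels of order $h^{-1/2}$, where the continuous-time value function has to be corrected.

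Several ingredients come from earlier work. The quadratic recursion is classical (Schweizer \cite{Schweizer}, Li and Ng \cite{LiNg}), and the reduction of $V_\theta$ to a truncated quadratic loss is taken from \cite{Cerny}. For the continuous-time solution see \v{C}ern\'y and Kallsen \cite{CK,CK2} and \cite{TZ}. Mean-square discretization errors of order $h$ are familiar from hedging (Bertsimas et al.\ \cite{BKL}). Jacquier and Roome \cite{JR} found the speed $h^{-1/2}$ for forward-start returns in the Heston model. The same mechanism operates here, under a measure which is determined by the unknown optimal strategy.

Section 2 sets up the problem and gives the two bounds for the gap. Section 3 estimates the optimal positions for bounded coefficients, and Section 4 proves the first main theorem. Section 5 treats the Heston model. Section 6 contains a general convergence result and the three examples.

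\section{General model description.}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},P)$ satisfying the usual conditions. The interest rate is constant, and we use forward values as in \cite{TZ}. The forward prices $S=(S^1,\dots,S^d)$ are positive, continuous and adapted. We write
\[
t_k=kh,\qquad \E_k=\E[\,\cdot\mid\mathcal F_{t_k}],\qquad R^i_{k+1}=S^i_{t_{k+1}}/S^i_{t_k}-1 .
\]
The letter $C$ denotes a finite constant which does not depend on $h$, $k$ or the state, and which may change from line to line.

\subsection*{Performance functional.}
We use the representations (see \cite[Section 3]{Cerny})
\begin{equation}\label{oce}
\begin{aligned}
U_\theta(X)&=\sup_{c\in\R}\Bigl\{c-\frac\theta2\E\bigl[(c-X)^2\bigr]\Bigr\}-\frac1{2\theta},\\
V_\theta(X)&=\sup_{c\in\R}\Bigl\{c-\frac\theta2\E\bigl[((c-X)^+)^2\bigr]\Bigr\}-\frac1{2\theta}.
\end{aligned}
\end{equation}
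They extend both functionals to all random variables. Throughout, $\chi(r)$ stands for either of the loss functions $r^2$ and $(r^+)^2$.

\subsection*{Formulation of the problem.}
A strategy is any sequence of $\mathcal F_{t_k}$-measurable vectors $\pi_k\in\R^d$, $0\le k<n$, which give the amounts invested in the assets. The terminal wealth is $X^\pi=x_0+\sum_k\pi_k\cdot R_{k+1}$. Put $Y^\pi_k=1-\sum_{j<k}\pi_j\cdot R_{j+1}$ and
\[
\varphi_n=\inf_\pi\E\bigl[(Y_n^\pi)^2\bigr],\qquad\psi_n=\inf_\pi\E\bigl[((Y_n^\pi)^+)^2\bigr].
\]
The process $Y^\pi$ is the normalized distance to the target $c$ in \eqref{oce}. Only $c>x_0$ matters there. Dividing $\pi$ by $c-x_0$ and then maximizing over $c$, we obtain
\begin{equation}\label{values}
\sup_\pi U_\theta(X^\pi)=x_0+\frac{\varphi_n^{-1}-1}{2\theta},\qquad
\sup_\pi V_\theta(X^\pi)=x_0+\frac{\psi_n^{-1}-1}{2\theta}.
\end{equation}
Since $\psi_n\le\varphi_n\le1$, it follows that, whenever $\psi_n>0$,
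\begin{equation}\label{compare}
\varphi_n-\psi_n\le2\theta\,\Gamma_n\le(\varphi_n-\psi_n)/\psi_n^2 .
\end{equation}

\subsection*{Auxiliary results.}
In this subsection we assume the following condition.
\begin{itemize}
\item[(N)] Almost surely $\E_k|R_{k+1}|^2<+\infty$, and the conditional law of $R_{k+1}$ given $\mathcal F_{t_k}$ charges every half-space $\{r:y\cdot r<0\}$, $y\ne0$.
\end{itemize}
Define $\Phi_n=\Psi_n=1$ and
\begin{equation}\label{dp}
\Phi_k=\min_{y\in\R^d}\E_k\bigl[\Phi_{k+1}(1-y\cdot R_{k+1})^2\bigr],\quad
\Psi_k=\min_{y\in\R^d}\E_k\bigl[\Psi_{k+1}((1-y\cdot R_{k+1})^+)^2\bigr].
\end{equation}
By (N) and backward induction, the minimized functions are finite, positive, convex and coercive. Hence measurable minimizers $y_k$ and $\hat y_k$ exist, and $0<\Psi_k\le\Phi_k\le1$. In a factor model all these variables are taken to be functions of the factor at time $t_k$.

Backward induction also gives
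\[
\E_k[(Y_n^\pi)^2]\ge(Y_k^\pi)^2\Phi_k,\qquad \E_k[((Y_n^\pi)^+)^2]\ge((Y_k^\pi)^+)^2\Psi_k ,
\]
with equality for $\pi_j=Y^\pi_jy_j$ and $\pi_j=(Y^\pi_j)^+\hat y_j$ respectively. Thus, with
\[
Y_k=\prod_{j<k}(1-y_j\cdot R_{j+1}),\qquad\hat Y_k=\prod_{j<k}(1-\hat y_j\cdot R_{j+1})^+,
\]
we have $\varphi_n=\E[Y_k^2\Phi_k]$ and $\psi_n=\E[\hat Y_k^2\Psi_k]$ for every $k$.

A position $y$ overshoots the target when $y\cdot R_{k+1}>1$. The cost of this to the Markowitz investor is
\[
\omega_k(y):=\E_k\bigl[\Phi_{k+1}((y\cdot R_{k+1}-1)^+)^2\bigr].
\]

\begin{lemma}\label{lem:gap}
Under (N), for every $k<n$,
\begin{align}
\varphi_n-\psi_n&\ge\E\bigl[Y_k^2\,\omega_k(y_k)\bigr],\label{lower}\\
\Phi_k-\Psi_k&\le\E_k\bigl[(\Phi_{k+1}-\Psi_{k+1})((1-\hat y_k\cdot R_{k+1})^+)^2\bigr]+\omega_k(\hat y_k).\label{upper}
\end{align}
\end{lemma}

\begin{proof}
Follow the Markowitz strategy and stop trading as soon as $Y_j\le0$. This gives
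\[
\psi_n\le\E\bigl[Y_n^2;\ y_j\cdot R_{j+1}<1\text{ for all }j\bigr]\le\varphi_n-\E\bigl[Y_n^2;\ y_k\cdot R_{k+1}>1\bigr].
\]
Conditioning on $\mathcal F_{t_{k+1}}$ yields \eqref{lower}. For \eqref{upper}, use $y=\hat y_k$ in the definition of $\Phi_k$ and write $r^2=(r^+)^2+(r^-)^2$.
\end{proof}

\section{Optimal positions in the stochastic factor model.}

Let $W$ be a multidimensional Brownian motion and let the factor $Z$ take values in $\R^m$. In this section and the next, the market is
\begin{equation}\label{model}
\left\{
\begin{aligned}
dS^i_t/S^i_t&=\mu^i(Z_t)\,dt+\sigma^i(Z_t)\,dW_t,\qquad i=1,\dots,d,\\
dZ_t&=a(Z_t)\,dt+b(Z_t)\,dW_t,\qquad Z_0=z_0 .
\end{aligned}\right.
\end{equation}
Let $\sigma$ be the matrix with rows $\sigma^i$, and let $\Sigma$ be the matrix obtained by placing $\sigma$ above $b$.

\begin{assumption}\label{ass:bounded}
The functions $\mu,\sigma,a,b$ are bounded and have bounded continuous derivatives of the first two orders. The matrix $\Sigma\Sigma^{\top}$ is uniformly positive definite.
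\end{assumption}

Log returns then have full support and all exponential moments, so (N) holds. The continuous-time problem leads to the equation
\begin{equation}\label{pde}
g_t+a\cdot\nabla g+\tfrac12\operatorname{tr}(bb^\top D^2g)+\tfrac12|b^\top\nabla g|^2=|\sigma^\top\zeta|^2,\qquad g(z,T)=0,
\end{equation}
where
\[
\zeta(z,t):=(\sigma\sigma^\top)^{-1}(\mu+\sigma b^\top\nabla g).
\]
For $d=m=1$ this is the equation for $H=e^g$ in \cite[Section 5]{TZ}. The vector $\zeta$ is the continuous-time Markowitz position per unit of distance to the target.

Equation \eqref{pde} is uniformly parabolic, with quadratic growth in the gradient. By \cite[Chapter V, Theorem 8.1]{LSU} it has a bounded solution in the parabolic H\"older space $C^{2+\alpha,1+\alpha/2}(\R^m\times[0,T])$ for some $\alpha\in(0,1)$. Hence $H=e^g$ is bounded and bounded away from zero. Also $\zeta$ is bounded, Lipschitz in $z$ and $\frac12$-H\"older in $t$. Put
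\[
H_t=H(Z_t,t),\qquad M=\mathcal E\Bigl(-\sum_i\int\zeta^i(Z_s,s)\,dS^i_s/S^i_s\Bigr),
\]
where $\mathcal E$ is the stochastic exponential. By It\^o's formula and \eqref{pde}, the processes
\begin{equation}\label{mart}
HM,\qquad HM^2,\qquad HMS^i\quad(i=1,\dots,d)
\end{equation}
have no drift. Their volatilities are bounded, so they are martingales.

\begin{lemma}\label{lem:bounded}
Under Assumption \ref{ass:bounded}, for small $h$ and all $k<n$ and $z$,
\begin{gather}
H(z,t_k)\le\Psi_k(z)\le\Phi_k(z)\le(1+Ch)H(z,t_k),\label{valuebound}\\
|y_k(z)-\zeta(z,t_k)|+|\hat y_k(z)-\zeta(z,t_k)|\le Ch^{1/4}.\label{posbound}
\end{gather}
\end{lemma}

\begin{proof}
Condition on $Z_{t_k}=z$. Write $R=R_{k+1}$, $\zeta_k=\zeta(z,t_k)$ and $N=M_{t_{k+1}}/M_{t_k}$. Consider the scalar product $\langle X,X'\rangle=\E_k[H_{t_{k+1}}XX']/H_{t_k}$ and its norm $\|\cdot\|$. By \eqref{mart},
\[
\langle N,N\rangle=\langle N,1-y\cdot R\rangle=1\qquad\text{for all }y .
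\]
Since $N>0$, the Cauchy--Schwarz inequality gives $\|(1-y\cdot R)^+\|\ge1$. By backward induction, $\Psi_k\ge H_{t_k}$. We also have
\begin{equation}\label{pyth}
\|1-y\cdot R\|^2=1+\|1-y\cdot R-N\|^2 .
\end{equation}
Next,
\[
1-\zeta_k\cdot R-N=\sum_i\int_{t_k}^{t_{k+1}}\Bigl(\zeta^i(Z_s,s)\frac{M_s}{M_{t_k}}-\zeta_k^i\frac{S^i_s}{S^i_{t_k}}\Bigr)\frac{dS^i_s}{S^i_s}.
\]
The integrands are $O(\sqrt h)$ in conditional $L^2$, so $\|1-\zeta_k\cdot R-N\|\le Ch$. Using $y=\zeta_k$ in \eqref{dp}, we get $\Phi_k\le(1+Ch^2)^{n-k}H_{t_k}$ by induction. This proves \eqref{valuebound}.

Let $f(y)$ be either of the functions minimized in \eqref{dp}, divided by $H_{t_k}$, and let $|y-\zeta_k|\le1$. In the difference $f(y)-f(\zeta_k)$, replacing $\Phi_{k+1}$ or $\Psi_{k+1}$ by $H_{t_{k+1}}$ causes an error $O(h^{3/2})$. Replacing $(r^+)^2$ by $r^2$ causes an error $O(\E_k|R|^4)=O(h^2)$. Hence, by \eqref{pyth},
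\[
f(y)-f(\zeta_k)=\|(y-\zeta_k)\cdot R\|^2+O(h^{3/2})\ge C^{-1}h|y-\zeta_k|^2-Ch^{3/2}.
\]
The last step uses ellipticity and $R=\sigma(z)(W_{t_{k+1}}-W_{t_k})+O(h)$ in $L^2$. So $f>f(\zeta_k)$ on a sphere around $\zeta_k$ whose radius is a large multiple of $h^{1/4}$. By convexity, all minimizers lie inside it.
\end{proof}

\section{General result.}

For $z\in\R^m$ and a square-integrable control $u$ on $[0,1]$, let $(x^u,z^u)$ solve
\[
\dot x_s=\sigma(z_s)u_s,\qquad\dot z_s=b(z_s)u_s,\qquad\text{starting from }(0,z).
\]
Write $r(x)=(e^{x^i}-1)_{i\le d}$. With $\inf\emptyset=+\infty$, define
\begin{equation}\label{I}
I:=\inf\Bigl\{\frac12\int_0^1|u_s|^2ds\ :\ z\in\R^m,\ t\in[0,T],\ \zeta(z,t)\cdot r(x^u_1)>1\Bigr\}.
\end{equation}
Since $\zeta$ and $\sigma$ are bounded, $I>0$. By ellipticity, $I$ is finite exactly when, at some point $(z,t)$, either a coordinate of $\zeta$ is positive or $\sum_i\zeta^i<-1$.

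We need the Freidlin--Wentzell estimates \cite[Chapter 5, Theorem 3.1]{FW}. Start the factor at $z$ and put
\[
\Xi_s=\bigl((\log(S^i_{hs}/S^i_0))_{i\le d},\,Z_{hs}\bigr),\qquad s\in[0,1].
\]
Let $\mathcal K_z(e)$ be the set of paths $(x^u,z^u)$ whose control has energy $\frac12\int|u|^2\le e$. Then, for all $e,\delta,\varepsilon>0$, for small $h$, and uniformly in $z$ and in $\phi\in\mathcal K_z(e)$,
\begin{equation}\label{fw}
P\bigl(\operatorname{dist}(\Xi,\mathcal K_z(e))\ge\delta\bigr)\le\exp\Bigl(-\frac{e-\varepsilon}h\Bigr),\quad
P\bigl(\operatorname{dist}(\Xi,\phi)<\delta\bigr)\ge\exp\Bigl(-\frac{e+\varepsilon}h\Bigr).
\end{equation}
Distances are taken in the supremum norm.

\begin{theorem}\label{thm:general}
In model \eqref{model}, under Assumption \ref{ass:bounded}, for every initial state and every $\theta>0$,
\[
\lim_{n\to\infty}h\log\Gamma_n=-I\qquad(\text{with }\log0=-\infty).
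\]
\end{theorem}

\begin{proof}
By \eqref{compare} and \eqref{valuebound} we may replace $\Gamma_n$ by $\varphi_n-\psi_n$.

\emph{Upper bound.} Fix $e\in(0,I)$. We claim that there is $\eta>0$ such that
\begin{equation}\label{margin}
\zeta(z,t)\cdot r(x_1^u)\le1-\eta\qquad\text{for all $z$, $t$ and all $u$ with energy at most }e .
\end{equation}
Suppose this fails for a small $\eta$. The endpoints $x^u_1$ lie in a bounded set, so $|\zeta(z,t)|\ge1/C$. The gradient of $x\mapsto\zeta(z,t)\cdot r(x)$ at $x_1^u$ then has length at least $1/C$. Hence $\zeta(z,t)\cdot r(x_1^u+w)>1$ for some vector $w$ with $|w|\le C\eta$. Adding $\Sigma^\top(\Sigma\Sigma^\top)^{-1}(z^u_s)\binom w0$ to $u_s$ leaves $z^u$ unchanged and moves $x^u_1$ by $w$. The new energy is at most $e+C\eta<I$, which contradicts \eqref{I}.

By \eqref{margin} and \eqref{posbound}, there is $\delta>0$ such that, for small $h$, the event $\hat y_k(z)\cdot R_{k+1}>1$ forces the rescaled path over that period to be at distance at least $\delta$ from $\mathcal K_z(e)$. All moments of $R_{k+1}$ are bounded. So H\"older's inequality and \eqref{fw} give
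\[
\limsup_{n\to\infty}h\log\sup_{k,z}\omega_k(\hat y_k)\le-e .
\]
Iterating \eqref{upper}, we get $\varphi_n-\psi_n\le\sum_k\E[\hat Y_k^2\omega_k(\hat y_k)]$. Moreover, $\E\hat Y_k^2\le\psi_n/\inf H\le C$. Letting $e\uparrow I$ proves the upper bound.

\emph{Lower bound.} Let $I<e<+\infty$. Choose $z$, $t$ and a control $u$ with energy at most $e$ such that $\zeta(z,t)\cdot r(x^u_1)>1$. By continuity we may assume $0<t<T$. Put $k=\lfloor t/h\rfloor$.

Apply the same control from every point $z'$ of a small open ball $O$ around $z$. By continuity and \eqref{posbound}, there are $\eta,\delta>0$ such that, for small $h$, we have $y_k(z')\cdot R_{k+1}>1+\eta$ whenever the rescaled path is within $\delta$ of the controlled one. Thus \eqref{fw} and \eqref{lower} give
\[
\varphi_n-\psi_n\ge C^{-1}\exp\Bigl(-\frac{e+\varepsilon}h\Bigr)\,\E\bigl[Y_k^2;\ Z_{t_k}\in O\bigr].
\]
By \eqref{mart}, $\E[H_{t_k}M_{t_k}Y_k]=\E[H_{t_k}M^2_{t_k}]=H_0$. Therefore
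\[
\E\bigl[H_{t_k}(Y_k-M_{t_k})^2\bigr]=\E[H_{t_k}Y_k^2]-H_0\le\varphi_n-H_0\le Ch .
\]
It follows that $\liminf_n\E[Y_k^2;Z_{t_k}\in O]\ge\E[M_t^2;Z_t\in O]$. This is positive because $Z_t$ has full support. Let $\varepsilon\downarrow0$ and $e\downarrow I$.
\end{proof}

\begin{remark}
The rate does not depend on $z_0$: it is set by the most dangerous state and date. In the Black--Scholes model with $\mu>0$ it equals $\log^2(1+\sigma^2/\mu)/(2\sigma^2)$. Since $V_\theta\ge U_\theta$, a monotone investor who uses the discrete Markowitz strategy loses at most $\Gamma_n$.
\end{remark}

\section{Explicit rate for the square root factor process.}

We now consider the model of \cite[Section 7]{TZ} with a constant volatility coefficient, which can be scaled to one:
\begin{equation}\label{heston}
\left\{
\begin{aligned}
dS_t/S_t&=\lambda Z_t\,dt+\sqrt{Z_t}\,dW^1_t,\\
dZ_t&=\kappa(\xi-Z_t)\,dt+b\sqrt{Z_t}\,\bigl(\rho\,dW^1_t+\sqrt{1-\rho^2}\,dW^2_t\bigr),\qquad Z_0=z_0>0 .
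\end{aligned}\right.
\end{equation}
Define the polynomials
\[
m(p)=\lambda+\rho bp,\qquad F_j(p)=\tfrac12b^2p^2-\kappa p+j\,m(p)+\tfrac12j(j-1),\qquad F=F_0-m^2 .
\]

\begin{assumption}\label{ass:heston}
We have $\lambda,\kappa,b>0$, $2\kappa\xi>b^2$ and $|\rho|<1$. The solution of the Riccati equation $A'+F(A)=0$, $A(T)=0$, exists on $[0,T]$.
\end{assumption}

The last condition holds for every $T$ if $\rho^2\le\frac12$. Since $F(0)<0$, we have $A\le0$. Put
\[
B(t)=\kappa\xi\int_t^TA(s)\,ds,\qquad H(z,t)=e^{A(t)z+B(t)},\qquad\zeta(t)=\lambda+\rho bA(t),
\]
and define $H_t$ and $M$ as before.\footnote{The sign of the term $\rho bA$ agrees with \cite[Section 5]{TZ}. It appears with the opposite sign in Section 7 of that paper.} The rate will be expressed through
\[
\kappa^*(t)=\kappa+2\rho b\zeta(t)-b^2A(t),\qquad c(t)=\frac{b^2}2\int_0^t\exp\Bigl(-\int_s^t\kappa^*(r)\,dr\Bigr)ds
\]
and
\[
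\ell(y)=\begin{cases}|\log(1+1/y)|,&y\notin[-1,0],\\+\infty,&y\in[-1,0].\end{cases}
\]
Thus $\ell(y)$ is the size of the log return at which the position $y$ starts to overshoot. The function $1/\ell$ is continuous on $\R$.

Given the factor path, log returns are nondegenerate Gaussian. Together with Lemma \ref{lem:step} below, this gives (N) for small $h$.

For bounded deterministic $f$, the process $\mathcal E(\int\sqrt Z f\cdot dW)$ is a martingale. Indeed, $\sup_{t\le T}\E e^{\varepsilon Z_t}<+\infty$ for small $\varepsilon$, so Jensen's inequality gives Novikov's condition on short intervals. By It\^o's formula, the processes \eqref{mart} are constant multiples of such exponentials. The first part of the proof of Lemma \ref{lem:bounded} therefore gives
\begin{equation}\label{trivial}
H(z,t_k)\le\Psi_k(z)\le\Phi_k(z)\le1 .
\end{equation}

\subsection*{One-period estimates.}
Consider one period which starts with the factor at $z$. Write $\E_z$ for the expectation, $\|\cdot\|_q$ for the $L^q$ norm, $R$ for the return and $\Delta$ for the increment of $Z$. Put
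\[
L=\log(1+R),\qquad v=hz+\tfrac12\kappa\xi h^2 .
\]

\begin{lemma}\label{lem:step}
Let $p,j,s,y$ range over a bounded set and let $q\ge1$. For small $h$, uniformly in $z\le1/h$,
\begin{gather}
\|e^{|\Delta|+|L|}\|_q\le C,\qquad\|\Delta\|_q+\|R\|_q\le C\sqrt v,\label{moments}\\
\log\E_z\bigl[e^{p\Delta+(j+s/\sqrt h)L}\bigr]=\tfrac12s^2z+O(z\sqrt h+h),\label{mgf}\\
\E_z\bigl[e^{p\Delta}\chi(1-yR)\bigr]=e^{\kappa\xi ph}\Bigl[1+vF(p)+v(y-m(p))^2+v^2Q(p,y)+O(hv+v^3)\Bigr].\label{expansion}
\end{gather}
Here $Q$ is a polynomial, and it is the same for both choices of $\chi$.
\end{lemma}

\begin{proof}
Suppose $\alpha'=F_j(\alpha)$, $\alpha(0)=p$, has a solution on $[0,h]$. It\^o's formula and the martingale property above give
\[
\log\E_z\bigl[e^{p\Delta+jL}\bigr]=(\alpha(h)-p)z+\kappa\xi\int_0^h\alpha(t)\,dt .
\]
If $j$ is replaced by $j+s/\sqrt h$, then $\alpha'=s^2/(2h)+O(h^{-1/2})$ as long as $\alpha$ is bounded. So $\alpha$ stays bounded on $[0,h]$, and \eqref{mgf} follows. For bounded $j$ we have $\alpha(t)=p+tF_j(p)+O(t^2)$, and hence
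\begin{equation}\label{affine}
\log\E_z\bigl[e^{p\Delta+jL}\bigr]=\kappa\xi ph+vF_j(p)+O(hv).
\end{equation}
This gives the first bound in \eqref{moments}.

The process $Z_{ht}/(z+h)$, $t\in[0,1]$, is a square root process with bounded parameters and bounded starting point. So $\int_0^hZ_t\,dt$ is $O(v)$ in every $L^q$. The Burkholder--Davis--Gundy inequality, with $h\le C\sqrt v$ and $|R|\le|L|e^{|L|}$, gives the second bound in \eqref{moments}.

Finally, write $(1-yR)^2=(1+y)^2-2y(1+y)e^L+y^2e^{2L}$ and apply \eqref{affine} with $j=0,1,2$. Since
\[
(1+y)^2F_0-2y(1+y)F_1+y^2F_2=F+(y-m)^2,
\]
we obtain \eqref{expansion} for $\chi(r)=r^2$. The two choices of $\chi(1-yR)$ differ by at most $|yR|^6$, which contributes $O(v^3)$.
\end{proof}

\subsection*{The discrete value functions.}
At $z$ of order $h^{-1/2}$, the one-period losses from discrete trading add up to a quantity of order one. So $H$ has to be corrected. Let $G(p)=Q(p,m(p))-\frac12F(p)^2$, and let $D$ solve the linear equation
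\[
D'+2F'(A)D+G(A)=0,\qquad D(T)=0 .
\]
Put $\epsilon(z)=h+hz+h^2z^3$.

\begin{lemma}\label{lem:wkb}
For small $h$, all $k$ and $z$, and $\Theta\in\{\Phi,\Psi\}$,
\[
\Bigl|\log\frac{\Theta_k(z)}{H(z,t_k)}-D(t_k)hz^2\Bigr|\le C\epsilon(z).
\]
\end{lemma}

\begin{proof}
Let $K(t)=K_0e^{K_1(T-t)}$ with $K_0,K_1\ge1$, and put
\[
g^\pm(z,t)=A(t)z+B(t)+D(t)hz^2\pm K(t)\epsilon(z).
\]
We show by backward induction that
\begin{equation}\label{barrier}
g^-(z,t_k)\le\log\Psi_k(z),\qquad\log\Phi_k(z)\le g^+(z,t_k).
\end{equation}
This is clear for $k=n$. In this proof, $C$ and the constants in $O(\cdot)$ do not depend on $K_0$ or $K_1$. Only the threshold for $h$ depends on them. We write $w=hz$ and assume $K(0)h\le1$.

\emph{Step 1: reduction to small $w$.} There is $C_0\ge1$, depending only on $A,B,D$, such that
\begin{equation}\label{far}
K(t)w^2>C_0\quad\Longrightarrow\quad g^+(z,t)\ge0\ \text{ and }\ g^-(z,t)\le\log H(z,t).
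\end{equation}
Indeed, the hypothesis forces $z\ge1$, and for large $C_0$ it gives $Kw^2\ge|A|+|B|+|D|w$. Multiplying by $z$ gives both conclusions.

By \eqref{trivial} and \eqref{far}, it remains to prove \eqref{barrier} when $K(t_k)w^2\le C_0$. From now on $A,D,K$ without an argument are evaluated at $t_{k+1}$. The slope
\begin{equation}\label{slope}
p:=\partial_zg^\pm(z,t_{k+1})=A+2Dw\pm K(h+3w^2)
\end{equation}
is bounded independently of $K_0$ and $K_1$. By choosing $K_0$ large we ensure that $w\le\frac12$ and that $v$ is as small as we wish.

\emph{Step 2: one period.} Put $\bar z=z'\wedge h^{-1}$ and
\[
\phi^+(z')=g^+(\bar z,t_{k+1}),\qquad\phi^-(z')=g^-(\bar z,t_{k+1})+A(z'-\bar z).
\]
Then $\phi^-\le\log\Psi_{k+1}$ and $\log\Phi_{k+1}\le\phi^+$. For $z'\le1/h$ this is the induction hypothesis. For $z'>1/h$ it follows from \eqref{trivial} and from \eqref{far} applied at $1/h$.

The functions $\phi^\pm$ are $CK$-Lipschitz, and their second derivatives on $[0,1/h]$ are bounded by $CKh$. Since $z\le1/(2h)$,
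\[
\phi^\pm(z+\Delta)=\phi^\pm(z)+p\Delta+\varrho,\qquad|\varrho|\le CK\min\{h\Delta^2,|\Delta|\}.
\]
By \eqref{moments}, $\|\varrho\|_2\le CKhv$. For small $h$ we also have
\[
\|e^{|\varrho|}\|_4\le1+CKh\|\Delta^2e^{CK|\Delta|}\|_4\le2 .
\]
Consider the convex function $f(y)=\E_z[e^{p\Delta+\varrho}\chi(1-yR)]$. By H\"older's inequality, for $|y-m(p)|\le1$ it has the expansion \eqref{expansion} with error $O(Khv+v^3)$. For small $v$ and $h$ it is larger at $m(p)\pm1$ than at $m(p)$, so its minimum lies between these points. There
\[
v(y-m(p))^2+v^2\bigl(Q(p,y)-Q(p,m(p))\bigr)\ge-Cv^3 .
\]
Since $v=w+O(h^2)$ and $h\epsilon(z)=h^2+hw+w^3$, we obtain, using \eqref{slope} in the second line,
\begin{align*}
\log\min f&=\kappa\xi ph+wF(p)+w^2G(p)+O(Kh\epsilon(z))\\
&=\kappa\xi Ah+wF(A)+w^2\bigl(2F'(A)D+G(A)\bigr)+O(Kh\epsilon(z)).
\end{align*}

\emph{Step 3: closing the induction.} By the equations for $A$, $B$ and $D$, the last line equals $-h(A'z+B'+D'hz^2)+O(Kh\epsilon(z))$. Hence
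\[
\log\min_y\E_z\bigl[e^{\phi^\pm(z+\Delta)}\chi(1-yR)\bigr]=g^\pm(z,t_k)\mp\bigl(K(t_k)-K\bigr)\epsilon(z)+O(Kh\epsilon(z)).
\]
We have $K(t_k)-K\ge K_1Kh$. If $K_1$ exceeds the constant in the error term, \eqref{barrier} follows from \eqref{dp}.
\end{proof}

\begin{lemma}\label{lem:positions}
Fix $\Lambda>0$. For small $h$, the positions $y_k(z)$ and $\hat y_k(z)$ are bounded uniformly in $h$, $k$ and $z\le\Lambda/\sqrt h$. Their distance from $\zeta(t_k)$ tends to zero uniformly in $k$ and in $1\le z\le\Lambda/\sqrt h$. Moreover, for $z\le\Lambda/\sqrt h$,
\begin{equation}\label{weight}
\Phi_{k+1}(z+\Delta)\le Ce^{A(t_k)z+C|\Delta|}.
\end{equation}
The constants may depend on $\Lambda$.
\end{lemma}

\begin{proof}
For $\Theta\in\{\Phi,\Psi\}$ write
\[
\Theta_{k+1}(z+\Delta)=H(z+\Delta,t_{k+1})\exp\bigl(D(t_{k+1})hz^2+\varrho\bigr).
\]
Since $hz^2\le\Lambda^2$, Lemma \ref{lem:wkb} gives $|\varrho|\le Ch(1+z)(1+|\Delta|^3)$. We also have $|\varrho|\le C(1+|\Delta|)$. This follows from Lemma \ref{lem:wkb} if $|\Delta|\le h^{-1/2}$, and from \eqref{trivial} otherwise. The second bound proves \eqref{weight}. Together with \eqref{moments}, the two bounds give $\|e^\varrho-1\|_2\le Ch(1+z)$.

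Let $p=A(t_{k+1})$ and $m=m(p)=\zeta(t_{k+1})$. The position in question minimizes
\[
f(y)=e^{-\kappa\xi ph}\,\E_z\bigl[e^{p\Delta+\varrho}\chi(1-yR)\bigr].
\]
Note that $|\chi(1-yR)-\chi(1-mR)|\le|y-m||R|\bigl(2+(|y|+|m|)|R|\bigr)$, and that $v\to0$ uniformly. So, for each fixed $\delta>0$, \eqref{expansion} yields
\[
\frac{f(m\pm\delta)-f(m)}v\ge\delta^2-C\delta\,\frac{h(1+z)}{\sqrt v}-o(1),
\]
where $C$ does not depend on $\delta$. The ratio $h(1+z)/\sqrt v$ is bounded, and it tends to zero uniformly when $z\ge1$. Thus, for small $h$, the right-hand side is positive for one large $\delta$ and all $z\le\Lambda/\sqrt h$. When $z\ge1$, it is eventually positive for any given $\delta$. By convexity the minimizers lie within $\delta$ of $m$.
\end{proof}

\subsection*{The rate.}

\begin{theorem}\label{thm:heston}
In model \eqref{heston}, under Assumption \ref{ass:heston}, for every initial state and every $\theta>0$,
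\[
\lim_{n\to\infty}\sqrt h\,\log\Gamma_n=-J,\qquad J:=\inf_{0<t\le T}\ \ell(\zeta(t))\sqrt{\frac2{c(t)}}\ \in(0,+\infty).
\]
\end{theorem}

\begin{proof}
The constant $J$ is positive because $\zeta$ and $c$ are bounded. It is finite because $\zeta(T)=\lambda>0$. By \eqref{compare} and \eqref{trivial} we may again replace $\Gamma_n$ by $\varphi_n-\psi_n$.

\emph{Upper bound.} Fix $\eta,\Lambda>0$. Constants may depend on both. Let
\[
c_\eta'=\tfrac12b^2+\eta-\kappa^*c_\eta,\quad c_\eta(0)=\eta,\qquad\gamma=1/c_\eta,\qquad p=A+\gamma .
\]
A direct computation gives $F(p)+(\zeta-m(p))^2=F(A)-\kappa^*\gamma+\frac12b^2\gamma^2$. Hence
\[
p'+F(p)+(\zeta-m(p))^2=-\eta\gamma^2<0 .
\]
Combining this with \eqref{expansion} and Lemma \ref{lem:positions}, we get, for small $h$ and $1\le z\le\Lambda/\sqrt h$,
\[
\E_z\bigl[((1-\hat y_kR)^+)^2e^{p(t_{k+1})(z+\Delta)}\bigr]\le e^{p(t_k)z+Ch}.
\]
For $z<1$ the same bound holds, because $\hat y_k$ is bounded and $v\le Ch$. Let $\tau$ be the first $k$ with $Z_{t_k}>\Lambda/\sqrt h$. Then $\tau>0$ for small $h$, and
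\begin{equation}\label{lyap}
\E\bigl[\hat Y_k^2e^{p(t_k)Z_{t_k}};\ \tau>k\bigr]\le C .
\end{equation}

Now iterate \eqref{upper} up to $\tau$ and use $\Phi_\tau-\Psi_\tau\le\Phi_\tau$. By Lemma \ref{lem:positions},
\begin{equation}\label{sum}
\varphi_n-\psi_n\le C\sum_{k<n}\E\bigl[\hat Y_k^2e^{A(t_k)Z_{t_k}}(\beta_k+\beta'_k)(Z_{t_k});\ \tau>k\bigr],
\end{equation}
where
\[
\beta_k(z)=\E_z\bigl[e^{C(|\Delta|+|L|)};\ \hat y_k(z)R>1\bigr],\qquad
\beta'_k(z)=\E_z\bigl[e^{C(|\Delta|+|L|)};\ z+\Delta>\Lambda/\sqrt h\bigr].
\]
Markov's inequality and \eqref{moments} give $\beta_k'(z)\le C\exp\bigl(\gamma(t_k)(z-\Lambda/\sqrt h)\bigr)$. The event $yR>1$ implies $|L|>\ell(y)$. So, for bounded $s>0$, \eqref{mgf} gives
\[
\beta_k(z)\le C\exp\bigl(\tfrac12s^2z-s\,\ell(\hat y_k(z))/\sqrt h\bigr).
\]
For $z\ge1$ take $s=\sqrt{2\gamma(t_k)}$. For $z<1$ take $s$ to be a large constant. This range is then negligible, because $\ell(\hat y_k)$ is bounded away from zero. Inserting these bounds in \eqref{sum} and using \eqref{lyap} and Lemma \ref{lem:positions}, we obtain
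\[
\limsup_{n\to\infty}\sqrt h\log(\varphi_n-\psi_n)\le-\min\Bigl\{\inf_t\ell(\zeta(t))\sqrt{2/c_\eta(t)},\ \Lambda\inf_t\gamma(t)\Bigr\}.
\]
Let $\Lambda\to\infty$ and then $\eta\to0$. Since $c_\eta\to c$ uniformly and $1/\ell(\zeta)$ is bounded, the right-hand side tends to $-J$.

\emph{Lower bound.} Fix $t\in(0,T)$ with $\ell(\zeta(t))<+\infty$ and numbers $x'>x>0$. Put $k=\lfloor t/h\rfloor$. We first show that, for some $\Lambda>x$,
\begin{equation}\label{reach}
\liminf_{n\to\infty}\sqrt h\,\log\E\bigl[Y_k^2H_{t_k};\ x\le\sqrt hZ_{t_k}\le\Lambda\bigr]\ge-\frac{x'}{c(t)} .
\end{equation}
Let $P^*$ be the probability measure with density process $HM^2/H_0$. The expectation in \eqref{reach} equals
\begin{equation}\label{star}
H_0\,\E^*\bigl[(Y_k/M_{t_k})^2;\ x\le\sqrt hZ_{t_k}\le\Lambda\bigr].
\end{equation}
By Girsanov's theorem, $dZ_s=(\kappa\xi-\kappa^*(s)Z_s)\,ds+b\sqrt{Z_s}\,dW^*_s$ for a $P^*$-Brownian motion $W^*$. The Feller condition gives $Z>0$, and
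\[
d\sqrt{Z_s}=\Bigl(\frac{4\kappa\xi-b^2}{8\sqrt{Z_s}}-\frac{\kappa^*(s)}2\sqrt{Z_s}\Bigr)ds+\frac b2\,dW^*_s .
\]
Consequently,
\[
\sqrt{Z_{t_k}}\ge\int_0^{t_k}f\,dW^*,\qquad\text{where}\quad f(s)=\frac b2\exp\Bigl(-\frac12\int_s^{t_k}\kappa^*\Bigr),\quad\int_0^{t_k}f^2=\frac{c(t_k)}2 .
\]
Put $u=2\sqrt{x'}f/c(t_k)$ and define $\tilde P$ by $d\tilde P/dP^*=\mathcal E(h^{-1/4}\int u\,dW^*)_{t_k}$. In $\tilde P$-probability,
\begin{equation}\label{tilt}
h^{1/4}\int_0^{t_k}f\,dW^*\to\sqrt{x'},\qquad\sqrt h\,\log\frac{dP^*}{d\tilde P}\to-\frac{x'}{c(t)} .
\end{equation}
Under $\tilde P$ the process $\sqrt hZ$ solves an equation whose coefficients have linear growth uniformly in $h$. So all moments of $\sup_{s\le t_k}\sqrt hZ_s$ are bounded. Choose $\Lambda>x$ such that this supremum is at most $\Lambda$ with $\tilde P$-probability at least $\frac12$.

Next we compare $Y_k$ with $M_{t_k}$ under $\tilde P$. Let $\tilde y_j=y_j$ if $\sqrt hZ_{t_j}\le\Lambda$, and $\tilde y_j=\zeta(t_j)$ otherwise. Let $\tilde y$ be the corresponding step process. Under $\tilde P$,
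\[
d\log S_s=\sqrt{Z_s}\,d\tilde W_s+\nu_s\,ds,\qquad|\nu_s|\le C\bigl(Z_s+h^{-1/4}\sqrt{Z_s}\bigr),
\]
for a Brownian motion $\tilde W$. The log returns $L_{j+1}$ are therefore $O(h^{1/4})$ in every $L^q$. In particular $\max_{j<k}|L_{j+1}|\to0$ and $\sum_{j<k}|L_{j+1}|^3=O(h^{-1/4})$ in probability. We use
\begin{align*}
\log(1-y(e^L-1))&=-yL-\tfrac12(y+y^2)L^2+O(|L|^3),\\
\log M_{t_k}&=-\int_0^{t_k}\zeta\,d\log S-\frac12\int_0^{t_k}(\zeta+\zeta^2)Z\,ds .
\end{align*}
By It\^o's formula, $L_{j+1}^2-\int_{t_j}^{t_{j+1}}Z\,ds$ is the sum of a martingale increment of $L^2$ norm $O(h^{1/2})$ and a term of $L^1$ norm $O(h^{3/4})$. Also $\int_0^{t_k}(\tilde y-\zeta)\sqrt Z\,d\tilde W=O(h^{-1/4})$ in $L^2$. Hence, in probability,
\[
\Bigl|\sum_{j<k}\log(1-\tilde y_jR_{j+1})-\log M_{t_k}\Bigr|\le O(h^{-1/4})+C\int_0^{t_k}|\tilde y-\zeta|\bigl(Z+h^{-1/4}\sqrt Z\bigr)ds .
\]
On periods with $Z_{t_j}\ge1$ we have $\tilde y-\zeta\to0$ uniformly, by Lemma \ref{lem:positions}. On the other periods both $\tilde y$ and the conditional mean of $Z_s$ given $\mathcal F_{t_j}$ are bounded. So the last integral is $o(h^{-1/2})$ in $L^1$.

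It follows that, for every $\varepsilon>0$ and small $h$, there is an event of $\tilde P$-probability at least $\frac14$ on which
\[
x\le\sqrt hZ_{t_k}\le\Lambda,\qquad\Bigl(\frac{Y_k}{M_{t_k}}\Bigr)^2\frac{dP^*}{d\tilde P}\ge\exp\Bigl(-\frac{x'/c(t)+\varepsilon}{\sqrt h}\Bigr).
\]
Here we have used \eqref{tilt}. In view of \eqref{star}, this proves \eqref{reach}.

It remains to estimate the overshoot. Let $z$ vary with $h$ so that $\sqrt hz\to\bar x\in[x,\Lambda]$. Consider the one-period law weighted by $e^{A(t_{k+1})\Delta}$, whose total mass tends to one. By \eqref{mgf} and the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, under this law $L$ satisfies the large deviation principle with speed $h^{-1/2}$ and rate function $l\mapsto l^2/(2\bar x)$.

Take any bounded open interval whose closure lies in $\{l:\zeta(t)(e^l-1)>1\}$. Since $y_k(z)\to\zeta(t)$, the quantity $y_k(z)R-1$ is bounded below by a positive constant when $L$ lies in this interval. Such intervals contain points with $|l|$ arbitrarily close to $\ell(\zeta(t))$. Using $\Phi_{k+1}\ge H(\cdot,t_{k+1})$ and the compactness of $[x,\Lambda]$, we get
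\[
\liminf_{n\to\infty}\ \inf_{x\le\sqrt hz\le\Lambda}\sqrt h\,\log\frac{\omega_k(y_k)}{H(z,t_k)}\ge-\frac{\ell(\zeta(t))^2}{2x}.
\]
Together with \eqref{lower} and \eqref{reach}, this gives
\[
\liminf_{n\to\infty}\sqrt h\log(\varphi_n-\psi_n)\ge-\frac{x'}{c(t)}-\frac{\ell(\zeta(t))^2}{2x}.
\]
Take $x=\ell(\zeta(t))\sqrt{c(t)/2}$, let $x'\downarrow x$, and optimize over $t$.
\end{proof}

\begin{remark}
The lower bound shows how the gap arises. The variance first climbs to a level $x/\sqrt h$, at the cost $x/c(t)$. A single return then overshoots the target, at the cost $\ell^2/(2x)$. The intertemporal hedging demand $\rho bA$ enters both costs.
\end{remark}

\section{Other continuous markets.}

Under square integrability the gap always tends to zero. The proof uses the stopping argument of Delbaen and Schachermayer \cite{DS}.

\begin{proposition}
Suppose that $\sup_{t\le T}|S_t|\in L^2(P)$ and that $S$ is a martingale under some probability measure with density in $L^2(P)$. Then $\Gamma_n\to0$.
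\end{proposition}

\begin{proof}
Let $\mathcal G$ be the linear span of the variables $\1_E(S^i_t-S^i_s)$, where $s\le t$ and $E\in\mathcal F_s$. Let $Y$ be the element of least norm in the $L^2$ closure of $1+\mathcal G$, and put $\varphi=\E Y^2=\E Y$. The martingale measure ensures $\varphi>0$. Rounding dates up to the grid shows that $\limsup_n\varphi_n\le\varphi$.

Take $Y'\in1+\mathcal G$ and stop its continuous value process at the first zero. The result lies between $0$ and $(Y')^+$. It belongs to the closure of $1+\mathcal G$, as one sees by discretizing the stopping time. Letting $Y'\to Y$ gives $\varphi\le\E(Y^+)^2$, so $Y\ge0$.

Since $Y$ is orthogonal to $\mathcal G$, the variable $Y/\varphi$ is the density of a martingale measure for $S$. A discrete-time martingale transform whose terminal value has an integrable positive part is a martingale \cite{JS}. So, if $(Y_n^\pi)^+\in L^2$, then
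\[
\varphi=\E[YY_n^\pi]\le\sqrt\varphi\,\|(Y_n^\pi)^+\|_2 .
\]
Hence $\psi_n\ge\varphi$, and \eqref{compare} completes the proof.
\end{proof}

The next theorem shows that the fast rates of Sections 4 and 5 need more than continuity. Part (c) rests on moment explosion, a well-known feature of such volatility models \cite{AP}. In all three parts $d=1$ and $W$ is a scalar Brownian motion.

\begin{theorem}\label{thm:examples}\
\begin{enumerate}
\item[(a)] Let $dS/S=Z\,dt+\sqrt Z\,dW$, where $1/Z$ is an independent squared Bessel process of dimension $8$ with a positive starting point. This is a $3/2$ model with square-integrable prices, and $\liminf_nn^5\Gamma_n>0$.
\item[(b)] For every positive sequence $\varepsilon_n\to0$ there is a market $dS/S=\mu_t\,dt+dW$, with an adapted drift $\mu_t\in\{0,1\}$, in which $\limsup_n\Gamma_n/\varepsilon_n=+\infty$.
\item[(c)] Let $dS/S=e^{Z}(dt+dW)$, where $Z$ is an independent nondegenerate Ornstein--Uhlenbeck process. Then $\inf_n\Gamma_n>0$, although the two optimal values are equal under continuous trading.
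\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\mathsf X=1/Z$, which has index $3$. The absolute continuity relation between Bessel laws \cite[Chapter XI, Exercise 1.22]{RY} states that, for $\nu\ge0$ and Borel $f\ge0$,
\[
\E\Bigl[\exp\Bigl(\frac{9-\nu^2}2\int_0^tZ_s\,ds\Bigr)f(\mathsf X_t)\Bigr]=\E^{(\nu)}\bigl[(\mathsf X_t/\mathsf X_0)^{(3-\nu)/2}f(\mathsf X_t)\bigr],
\]
where $\E^{(\nu)}$ refers to the index $\nu$. Taking $\nu^2=3$ gives $\E S_t^2=S_0^2\,\E\exp(3\int_0^tZ)<+\infty$. In particular (N) holds.

Given the path of $Z$, the positions $y_j$ are fixed and the returns are independent. A return over a period with integrated variance $V$ has mean $e^V-1$ and variance $e^{2V}(e^V-1)$. Its squared Sharpe ratio is at most $V$. Hence $\E[(1-yR)^2\mid Z]\ge(1+V)^{-1}\ge e^{-V}$ for every $y$.

In the last period the Markowitz position is positive and the return is unbounded above. By scaling, $\omega_{n-1}(y_{n-1})=f(\mathsf X_{T-h}/h)$ for a positive function $f$ which does not depend on $h$. So \eqref{lower} gives
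\[
\varphi_n-\psi_n\ge\E\Bigl[\exp\Bigl(-\int_0^{T-h}Z_s\,ds\Bigr)f(\mathsf X_{T-h}/h);\ h\le\mathsf X_{T-h}\le2h\Bigr].
\]
Apply the relation above with $\nu^2=11$. Under this index, the density of $\mathsf X_{T-h}$ at a small point $r$ is at least $r^\nu/C$. Thus $\varphi_n-\psi_n\ge h^{1+\sqrt{11}}/C$ for small $h$, which suffices by \eqref{compare}.

(b) Choose increasing even integers $n_j$ with $\varepsilon_{n_j}\le4^{-j}$. Let $\iota$ be independent of $W$ and known at time $0$, with $P(\iota=j)=2^{-j}$ for $j\ge1$. Put
\[
\mu_t=\1_{\{t>T/2\}}\1_E,\qquad E=\{S_{T/2}>S_{T/2-T/n_\iota}\}.
\]
Take $n=n_j$ and $k=n/2-1$, and work on the event $\{\iota=j\}$. There $\Phi_{k+1}=1$ if $R_{k+1}\le0$. If $R_{k+1}>0$, then $\Phi_{k+1}$ is a constant which tends to $e^{-T/2}$ as $j\to\infty$. Earlier returns have mean zero and $\Phi_k$ is constant, so $Y_k=1$.

Let $N$ be standard normal and $q=\1_{\{N\le0\}}+e^{-T/2}\1_{\{N>0\}}$. The return $R_{k+1}$ has the law of $e^{\sqrt hN-h/2}-1$. As $j\to\infty$,
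\[
\sqrt h\,y_k\to\bar y:=\frac{\E[qN]}{\E[qN^2]}\ne0,\qquad\omega_k(y_k)\to\E\bigl[q((\bar yN-1)^+)^2\bigr]>0 .
\]
By \eqref{lower} and \eqref{compare}, $\Gamma_{n_j}\ge2^{-j}/C$ for large $j$.

(c) By Jensen's inequality,
\[
\E_k(1+R_{k+1})^2\ge\E_k\exp\Bigl(\int_{t_k}^{t_{k+1}}e^{2Z_s}ds\Bigr)\ge\E_k\exp\bigl(he^{2\bar Z}\bigr)=+\infty,
\]
because the average $\bar Z$ of $Z$ over the period is conditionally a nondegenerate Gaussian variable. By backward induction, a strategy with square-integrable terminal wealth never trades. So $\varphi_n=1$.

On the other hand, $R=S_T/S_0-1$ satisfies $R\ge-1$ and $\E R\in(0,+\infty]$. The convex function $y\mapsto\E((1-yR)^+)^2$ is finite for $y\ge0$ and has a negative right derivative at zero. Buying and holding is possible on every grid, so $\sup_n\psi_n<1$. By \eqref{values}, $\inf_n\Gamma_n>0$.

Finally, $S$ is continuous and $\mathcal E(-W)_T\in L^2$ is the density of an equivalent local martingale measure. Equality under continuous trading follows from \cite[Corollary 5.5]{Cerny}.
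\end{proof}

\section{Conclusion.}

Trybu{\l}a and Zawisza attributed the agreement of the two criteria to the investor's speed of reaction. We have found how much speed is needed. With bounded smooth elliptic coefficients the gap closes at least exponentially in the number of trades, and in the Heston model it closes exponentially in the square root of that number. In both cases the exact rate is computed from the continuous-time Markowitz position. With heavier volatility tails or a path-dependent drift, the continuous-time equality can be a poor guide to discrete trading.

Our asymptotics are logarithmic and do not identify the prefactors. Theorem \ref{thm:general} requires a bounded factor drift, which \cite{TZ} does not. For the $3/2$ model we have proved only a lower bound, and the exact order of the gap there remains open.

\begin{thebibliography}{99}

\bibitem{AP} L. Andersen, V. Piterbarg, \emph{Moment explosions in stochastic volatility models}, Finance Stoch. 11 (2007), 29--50.

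\bibitem{BKL} D. Bertsimas, L. Kogan, A. W. Lo, \emph{When is time continuous?}, J. Financ. Econ. 55 (2000), 173--204.

\bibitem{Cerny} A. \v{C}ern\'y, \emph{Semimartingale theory of monotone mean--variance portfolio allocation}, Math. Finance 30 (2020), 1168--1178.

\bibitem{CK} A. \v{C}ern\'y, J. Kallsen, \emph{On the structure of general mean-variance hedging strategies}, Ann. Probab. 35 (2007), 1479--1531.

\bibitem{CK2} A. \v{C}ern\'y, J. Kallsen, \emph{Mean--variance hedging and optimal investment in Heston's model with correlation}, Math. Finance 18 (2008), 473--492.

\bibitem{CRS} A. \v{C}ern\'y, J. Ruf, M. Schweizer, \emph{Dynamically optimal portfolios for monotone mean--variance preferences}, arXiv:2503.08272.

\bibitem{Cui} X. Cui, D. Li, S. Wang, S. Zhu, \emph{Better than dynamic mean-variance: time inconsistency and free cash flow stream}, Math. Finance 22 (2012), 346--378.

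\bibitem{DS} F. Delbaen, W. Schachermayer, \emph{The variance-optimal martingale measure for continuous processes}, Bernoulli 2 (1996), 81--105.

\bibitem{DZ} A. Dembo, O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, New York, 1998.

\bibitem{DuS} J. Du, M. S. Strub, \emph{Monotone and classical mean-variance preferences coincide when asset prices are continuous}, SSRN 4359422 (2023).

\bibitem{FW} M. I. Freidlin, A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 2nd ed., Springer, New York, 1998.

\bibitem{HSX} Y. Hu, X. Shi, Z. Q. Xu, \emph{Constrained monotone mean-variance problem with random coefficients}, SIAM J. Financial Math. 14 (2023), 838--854.

\bibitem{JS} J. Jacod, A. N. Shiryaev, \emph{Local martingales and the fundamental asset pricing theorems in the discrete-time case}, Finance Stoch. 2 (1998), 259--273.

\bibitem{JR} A. Jacquier, P. Roome, \emph{The small-maturity Heston forward smile}, SIAM J. Financial Math. 4 (2013), 831--856.

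\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., Providence, 1968.

\bibitem{LiNg} D. Li, W.-L. Ng, \emph{Optimal dynamic portfolio selection: multiperiod mean-variance formulation}, Math. Finance 10 (2000), 387--406.

\bibitem{LLP} Y. Li, Z. Liang, S. Pang, \emph{Monotone mean-variance portfolio selection in semimartingale markets: martingale method}, arXiv:2403.06190.

\bibitem{MMRT} F. Maccheroni, M. Marinacci, A. Rustichini, M. Taboga, \emph{Portfolio selection with monotone mean-variance preferences}, Math. Finance 19 (2009), 487--521.

\bibitem{Markowitz} H. Markowitz, \emph{Portfolio selection}, J. Finance 7 (1952), 77--91.

\bibitem{RY} D. Revuz, M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, Berlin, 1999.

\bibitem{Schweizer} M. Schweizer, \emph{Variance-optimal hedging in discrete time}, Math. Oper. Res. 20 (1995), 1--32.

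\bibitem{SL} M. S. Strub, D. Li, \emph{A note on monotone mean--variance preferences for continuous processes}, Oper. Res. Lett. 48 (2020), 397--400.

\bibitem{TZ} J. Trybu{\l}a, D. Zawisza, \emph{Continuous-time portfolio choice under monotone mean-variance preferences---stochastic factor case}, Math. Oper. Res. 44 (2019), 966--987.

\end{thebibliography}

\end{document}
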